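\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\Rd{{\mathbb R}^d}
\def\bX{{\mathbf X}}
\def\bV{{\mathbf V}}
\def\bx{{\mathbf x}}
\def\cE{{\mathcal E}}
\def\TV{{\rm TV}}

\begin{document}

\title{The price of voting in classification\\ with repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classification into $M$ classes from $t$ repeated observations, where an elementary classifier labels each observation and the label with the most votes wins.
If the class distributions have pairwise Bhattacharyya distances at least $B$, then maximum likelihood has error exponent at least $B$.
We determine the exponent that the best elementary classifier can guarantee for the vote, for all $M$ and $B$ and up to universal constants. It is
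$B^2/(M\log M\,\log\min\{M,2/B\})$ for $B\le 1$, and $\min\{1,B^3/\log M\}\log(1+e^B/M)$ for $B\ge 1$.
We also find the exact order under separation in total variation, where matching bounds were known for a two-letter alphabet.
The classifiers are explicit. The converse bounds come from trees and Ramanujan graphs. Finally, we construct elementary classifiers from training data.
\end{abstract}

\section{Introduction}

Let $Y\in\{1,\dots,M\}$ be a label, and let $\nu_j$ be the distribution of the feature vector $\bX\in\Rd$ in class $j$.
Given $Y=j$, we observe independent vectors $\bV_1,\dots,\bV_t$ with distribution $\nu_j$, and we wish to decide on $Y$.
If $f_j$ denotes the density of $\nu_j$ with respect to a measure $\lambda$, then
\[
\mathbb B(\nu_j,\nu_\ell)=-\log\int\sqrt{f_jf_\ell}\,d\lambda
\quad\mbox{and}\quad
\TV(\nu_j,\nu_\ell)=\frac12\int|f_j-f_\ell|\,d\lambda
\]
are the Bhattacharyya and the total variation distances.
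The optimal error exponent, as $t\to\infty$, is the smallest pairwise Chernoff information, see Leang and Johnson \cite{LJ}. It lies between $B$ and $2B$, where $B$ is the smallest pairwise Bhattacharyya distance.

Afser, Gy\"orfi and Walk \cite{AGW} analysed a simpler rule: apply one elementary classifier to every $\bV_i$ and take a plurality vote.
They computed the error exponent under the condition that, in each class, the correct label is the most probable vote.
This leaves open which elementary classifier to use, and how much of the optimal exponent the vote can retain.
The obvious choice fails. For the classes Bernoulli$(0.1)$ and Bernoulli$(0.2)$, the vote of single-observation maximum likelihood decisions misclassifies the second class with probability tending to one.

The closest work is by Chierichetti and Kleinberg \cite{CK}, who studied the same rule as a model of elections.
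They showed that, on a finite alphabet, a suitable randomized vote identifies any $M$ distinct distributions.
For two letters and total variation separation $\epsilon$, which forces $\epsilon\le1/(M-1)$, they proved that the worst-case number of votes has order $M^3/\epsilon^2$. For more letters their upper bound depends on the size of the alphabet.
The existence of a suitable classifier also appears in fair division as the existence of a strongly envy-free partition, see Barbanel \cite{Bar}.
If the votes may be processed by an arbitrary rule, one obtains the different problem of decentralized detection, see Tsitsiklis \cite{Tsi} and Pensia, Jog and Loh \cite{PJL}.

Here we find the worst-case exponent of the best vote, up to universal constants, with no restriction on the distributions, the dimension or the number of classes.
Section \ref{sec:main} states the results. Section \ref{sec:rules} constructs the classifiers, and Section \ref{sec:limits} proves that they cannot be improved. Section \ref{sec:data} treats unknown distributions.

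\section{Voting on repeated observations}
\label{sec:main}

An elementary classifier is a measurable map $g=(g_1,\dots,g_M)$ from $\Rd$ to the probability vectors.
Observation $\bV_i$ votes for $\ell$ with probability $g_\ell(\bV_i)$, independently of the others. The aggregated classifier $\tilde g$ returns a label with the most votes, the smallest one in case of a tie. Put
\[
p_{j,\ell}=\int g_\ell\,d\nu_j,\qquad
D(g)=\min_{j\ne\ell}\big(\sqrt{p_{j,j}}-\sqrt{p_{j,\ell}}\big)_+^2,\qquad
E(g)=-\log(1-D(g)).
\]
Theorem 1 in \cite{AGW} gives
\begin{align}
\label{agw}
\max_j\PROB\{\tilde g(\bV_1,\dots,\bV_t)\ne j\mid Y=j\}\le (M-1)e^{-tE(g)},
\end{align}
and by Cram\'er's theorem $E(g)$ is the exact exponent of the left-hand side. Define
\[
\cE(M,B)=\inf\,\sup_gE(g),
\]
where the infimum is over all $\nu_1,\dots,\nu_M$ with $\mathbb B(\nu_j,\nu_\ell)\ge B$ for $j\ne\ell$.
Define $\cE_{\TV}(M,\epsilon)$ in the same way under the condition $\TV(\nu_j,\nu_\ell)\ge\epsilon$. Both are nondecreasing in the separation.

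Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{theorem}
\label{main}
For all $M\ge2$, $d\ge1$ and $B>0$,
\[
\cE(M,B)\asymp
\begin{cases}
\dfrac{B^2}{M\,\log M\,\log\min\{M,2/B\}}&\mbox{if } B\le1,\\[3ex]
\min\Big\{1,\dfrac{B^3}{\log M}\Big\}\,\log\Big(1+\dfrac{e^B}{M}\Big)&\mbox{if } B\ge1.
\end{cases}
\]
\end{theorem}

Thus, in the worst case, voting squares a small exponent and divides it by $M$ and two logarithms.
The exponent of the vote stays bounded as long as $B\le\log M$. It is proportional to the optimal one once $B\ge(1+\gamma)\log M$ for a fixed $\gamma>0$.

\begin{theorem}
\label{tv}
For all $M\ge2$, $d\ge1$ and $0<\epsilon\le1/2$,
\[
\cE_{\TV}(M,\epsilon)\asymp
\begin{cases}
\dfrac{\epsilon^2}{M^3}&\mbox{if } M\epsilon\le1,\\[2ex]
\dfrac{\epsilon^4}{M\log(2M\epsilon)}&\mbox{if } M\epsilon\ge1.
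\end{cases}
\]
\end{theorem}

The converse in the first line is due to Chierichetti and Kleinberg \cite{CK}. Theorem \ref{tv} shows that their two-letter rate is attainable on every feature space, and that a different rate holds for $\epsilon>1/M$.

The lower bounds in both theorems are Propositions \ref{small} and \ref{large}, since $E(g)\ge D(g)$. The upper bounds are Propositions \ref{convsmall} and \ref{convlarge}. The remaining ranges $1/32<B<1$ and $1/4<\epsilon\le1/2$ follow from Proposition \ref{convlarge} with $B=1$, because $\mathbb B\ge1$ implies $\TV\ge1-e^{-1}>1/2$.

Randomization is inessential when the classes have Lebesgue densities.
In that case every matrix $(p_{j,\ell})$ is also produced by a deterministic classifier, by the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}.
Our examples have finite alphabets, and replacing the letters by uniform distributions on disjoint cubes does not change the set of attainable matrices.
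Hence both theorems also hold for densities and deterministic elementary classifiers.

\section{Classification by utility functions}
\label{sec:rules}

In this section take $\lambda=\frac1M\sum_j\nu_j$, and choose the densities such that $\sum_jf_j=M$ everywhere.
For utility functions $h_1,\dots,h_M$, write $q_{j,\ell}=\int h_\ell\,d\nu_j$.

\begin{prop}
\label{convert}
If $h_j\ge0$, $\sum_jh_j\le S$, and $q_{j,j}>q_{j,\ell}$ for $j\ne\ell$, then there is an elementary classifier with
\[
D(g)\ge\min_{j\ne\ell}\frac{(q_{j,j}-q_{j,\ell})^2}{4S\,(q_{j,j}+S/M)}.
\]
\end{prop}

\begin{proof}
Put $g_j=h_j/S+(1-\sum_kh_k/S)/M$.
Then $p_{j,j}-p_{j,\ell}=(q_{j,j}-q_{j,\ell})/S$ and $p_{j,j}\le q_{j,j}/S+1/M$.
Use $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4a)$ for $a>b\ge0$.
\end{proof}

For weakly separated classes we use the mixture representation of proper scoring rules, cf.\ Savage \cite{Sav} and Schervish \cite{Sch}.
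Let $\kappa_\bx$ be a measure on $[0,\infty)$, and put $H(s,r)=\IND_{s>r}+\frac12\IND_{s=r}$. Set
\begin{align*}
b_j&=\iint r\,H(f_j(\bx),r)\,\kappa_\bx(dr)\,\lambda(d\bx),\\
h_j(\bx)&=\int H(f_j(\bx),r)\,\kappa_\bx(dr)+\max_kb_k-b_j .
\end{align*}
Then $h_j\ge0$ and
\begin{align}
\label{margin}
q_{j,j}-q_{j,\ell}=\iint (f_j-r)\big(H(f_j,r)-H(f_\ell,r)\big)\,\kappa_\bx(dr)\,\lambda(d\bx).
\end{align}
The integrand is nonnegative. It equals $|f_j-r|$ for $r$ strictly between $f_j$ and $f_\ell$, and it equals $|f_j-f_\ell|/2$ at $r=f_\ell$.

We build $\kappa_\bx$ from two kinds of components.
\begin{itemize}
\item Atoms of total mass at most $1$ contribute at most $1$ to $b_j$, and at most $1$ to the integral in $h_j$.
\item A density $1/(F(\bx)+r)$ on $[0,L(\bx)]$ contributes at most $1$ to $b_j$, and $\log(1+\min\{f_j,L\}/F)$ to the integral in $h_j$. Where $f_j,f_\ell\le L$, it contributes at least
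\begin{align}
\label{quad}
\frac{(f_j-f_\ell)^2}{2(F+f_j+f_\ell)}\ge\frac12\left(\frac{(f_j-f_\ell)^2}{f_j+f_\ell}-F\right)
\end{align}
to the inner integral in (\ref{margin}). Here $0/0=0$.
\end{itemize}

\begin{prop}
\label{small}
If all total variation distances are at least $\epsilon$, then

{\bf a)} $\sup_gD(g)\ge\epsilon^2/(32M^3)$;

{\bf b)} $\sup_gD(g)\ge c\,\epsilon^4/(M\log(2M\epsilon))$, provided that $M\epsilon\ge1$.

\noindent
If all Bhattacharyya distances are at least $B$, where $B\le1$, then

{\bf c)} $\sup_gD(g)\ge cB^2/(M\log M\,\log(2/B))$, provided that $B\ge1/M$;

{\bf d)} $\sup_gD(g)\ge cB^2/(M\log^2M)$.
\end{prop}

\begin{proof}
In each case we specify $\kappa_\bx$ and apply Proposition \ref{convert}.

{\bf a)} Put an atom of mass $1/M$ at each $f_k(\bx)$. Then $h_j\le2$, and the atom at $f_\ell(\bx)$ gives
\begin{align}
\label{rank}
q_{j,j}-q_{j,\ell}\ge\TV(\nu_j,\nu_\ell)/M.
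\end{align}

{\bf b)} Let $A=M\epsilon$. Take the density $1/(1+r)$ on $[0,2A]$, and an atom of mass $\epsilon$ at each $f_k(\bx)$ exceeding $A$. There are at most $1/\epsilon$ such atoms.
Hence $h_j\le3+\log(1+\min\{f_j,2A\})$, and $\sum_jh_j\le4M$ by Jensen's inequality.

If $f_\ell>A$, the inner integral in (\ref{margin}) is at least $\epsilon|f_j-f_\ell|/2$.
If $f_\ell\le A$ and $f_j>2A$, it is at least
\[
\int_A^{2A}\frac{f_j-r}{1+r}\,dr\ge\frac{f_j}{12}\ge\frac{\epsilon|f_j-f_\ell|}{12}.
\]
On the set $G$ of the remaining points, (\ref{quad}) applies with $F=1$.
The integral of $|f_j-f_\ell|$ is at least $\epsilon$ over $G$ or over its complement.
Using the Cauchy--Schwarz inequality in the first case, we get $q_{j,j}-q_{j,\ell}\ge\epsilon^2/12$.

{\bf c)} Note that
\begin{align}
\label{tri}
\int\frac{(f_j-f_\ell)^2}{f_j+f_\ell}\,d\lambda\ge\int(\sqrt{f_j}-\sqrt{f_\ell})^2d\lambda\ge2(1-e^{-B})\ge B.
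\end{align}
Take $F=B/2$, $L=M$ and no atoms. By (\ref{quad}), $q_{j,j}-q_{j,\ell}\ge B/4$.
Moreover, $h_j\le1+\log(1+2M/B)\le C\log M$, and Jensen's inequality gives $\sum_jh_j\le M(1+\log(1+2/B))$.

{\bf d)} Call a pair $\{j,\ell\}$ close if $\int|f_j-f_\ell|\,d\lambda\le MB$. Use the atoms from a) together with
\[
F=\frac B4+\frac1{4M^3}\sum_{\{j,\ell\}\ {\rm close}}|f_j-f_\ell|,\qquad L=16M^4F.
\]
Then $\int F\,d\lambda\le B/2$ and $h_j\le3+\log(1+16M^4)$.
If a pair is not close, (\ref{rank}) gives $q_{j,j}-q_{j,\ell}\ge B/2$.
For a close pair, on the set where $\max\{f_j,f_\ell\}>L$ we have
\[
|f_j-f_\ell|\le4M^3F\le(f_j+f_\ell)/(4M).
\]
This set therefore contributes at most $B/4$ to the left-hand side of (\ref{tri}). Now (\ref{quad}) gives $q_{j,j}-q_{j,\ell}\ge B/8$.
\end{proof}

For strongly separated classes the constants $\max_kb_k-b_j$ would use up too many votes, and a different construction is needed.

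\begin{prop}
\label{large}
For $B\ge1$,
$\;\cE(M,B)\ge c\min\{1,B^3/\log M\}\log(1+e^B/M)$.
\end{prop}

\begin{proof}
For bounded $B$ this follows from Proposition \ref{small}c with $B=1$. So assume that $B$ exceeds a large constant, and put $\rho=e^{-B}$. By Markov's inequality,
\begin{align}
\label{markov}
\nu_j(f_\ell\ge sf_j)\le\rho/\sqrt s,\qquad s>0,\ j\ne\ell.
\end{align}
If $M\rho\le1/16$, take the elementary maximum likelihood classifier. Then $p_{j,\ell}\le\rho$ for $j\neq\ell$, so $1-D(g)\le M\rho+2\sqrt\rho\le2\sqrt{M\rho}$. Thus $E(g)\ge\frac14\log(1/(M\rho))$, as required.

From now on let $M\rho>1/16$. The utility function will have two terms, one rewarding a large density and one rewarding a high rank.

\emph{The density term.} Put
\[
\alpha=\min\Big\{1,\frac{B^2}{16\log M}\Big\},\qquad
z_j=\frac1B\log_+(\rho^{9/8}f_j),\qquad
\chi(z)=\frac{e^{\alpha z}-1}{\alpha},
\]
and let $\zeta(z)=\chi(z)-\chi((z-1)_+)$ and $m_j=\int\zeta(z_j)\,d\nu_j$.
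The functions $z_j$ take values in $[0,(\log M)/B]$. On this interval
\[
\chi'\le\rho^{-1/16},\qquad \min\{z,1\}\le\zeta(z)\le\rho^{-1/16},\qquad \chi\le2\zeta/\alpha .
\]
Where $f_\ell<\rho f_j$, we have $z_\ell\le(z_j-1)_+$ and hence $\chi(z_j)-\chi(z_\ell)\ge\zeta(z_j)$.
The complement has $\nu_j$-measure at most $\sqrt\rho$. On it, $\chi(z_j)-\chi(z_\ell)\ge-\rho^{-1/16}\sqrt{f_\ell/f_j}$, since $\log_+s\le\sqrt s$. Therefore
\begin{align}
\label{dens}
\int\big(\chi(z_j)-\chi(z_\ell)\big)\,d\nu_j\ge m_j-2\rho^{7/16}.
\end{align}

\emph{The weights.} Put $\omega=\min\{B,1/\alpha\}$. Since $\log M=B+\log(M\rho)$, we have $\omega\le1+M\rho\le17M\rho$.
For a power of two $R\in[16B,\rho^{-1/16}]$, define
\[
y_j=Rm_j,\qquad \omega_j=1+\sqrt{\omega y_j}\;\IND_{y_j\le\omega}.
\]
There are at least $B/16$ choices of $R$. For each $j$, the sum of $\omega_j-1$ over these choices is a geometric sum bounded by $4\omega\le4B$.
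So we can fix $R$ such that $\sum_j\omega_j\le65M$.

\emph{The rank term.} Put
\[
A_j=\Big\{f_j\ge\tfrac14,\quad \sum_{\ell\ne j}\omega_\ell\,\IND_{f_\ell\ge f_j}\le260M\rho\Big\}.
\]
Each of the two conditions fails with $\nu_j$-probability at most $1/4$, the second by (\ref{markov}) and Markov's inequality. So $\nu_j(A_j)\ge1/2$.
Since $f_j\ge\rho^{-11/8}$ implies $\zeta(z_j)\ge1/4$, for $\ell\ne j$ we get
\[
\nu_j(A_\ell)\le4m_j+\nu_j\big(f_\ell\ge\rho^{11/8}f_j/4\big)\le4m_j+2\rho^{5/16}.
\]
Among the $j$ with $\bx\in A_j$, consider one with the smallest $f_j(\bx)$. Its defining condition shows that $\sum_j\omega_j\IND_{A_j}(\bx)\le260M\rho+1+\omega$.

Now set $h_j=\omega_j\IND_{A_j}+R\chi(z_j)$. We have $R\sum_j\chi(z_j)\le\rho^{-1/8}\sum_jz_j\le M\rho$, and so $\sum_jh_j\le300M\rho$.
By (\ref{dens}) and $\omega_\ell\le2B$,
\[
q_{j,j}-q_{j,\ell}\ge\frac{\omega_j}2+(R-8B)m_j-4B\rho^{5/16}-2\rho^{3/8}\ge\frac{\omega_j+y_j}4 .
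\]
Furthermore, $q_{j,j}\le\omega_j+2y_j/\alpha$ and $(\omega_j+y_j)^2\ge\max\{\omega_j,\omega y_j\}$. Proposition \ref{convert} gives
\[
D(g)\ge\frac c{M\rho}\min_j\frac{(\omega_j+y_j)^2}{\omega_j+y_j/\alpha}
\ge\frac c{M\rho}\min\{1,\omega\alpha\}
\ge\frac{c\,e^B}{M}\min\Big\{1,\frac{B^3}{\log M}\Big\}.\qedhere
\]
\end{proof}

\section{Limits of voting}
\label{sec:limits}

In this section $g$ is an arbitrary elementary classifier, and we may assume that $D=D(g)>0$.
For a distribution $Q$, put
\[
\Psi(Q)=\max_\ell\int g_\ell\,dQ.
\]
This function is convex and at least $1/M$. For $j\ne\ell$,
\begin{align}
\label{need}
p_{j,j}=\Psi(\nu_j),\qquad p_{j,j}-p_{j,\ell}\ge\sqrt{D\,p_{j,j}}.
\end{align}
We call $p_{j,j}-p_{j,\ell}$ a margin. The two margins of a pair add up to
\begin{align}
\label{sum}
\int(g_j-g_\ell)\,d(\nu_j-\nu_\ell).
\end{align}
We write $\delta_x$ for the unit mass at $x$.

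\begin{prop}
\label{convsmall}
The upper bounds in Theorems \ref{main} and \ref{tv} hold for $B\le1/32$ and $\epsilon\le1/4$, respectively.
\end{prop}

\begin{proof}
For bounded $M$, take the classes $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_1$, and put the others on letters of their own. By (\ref{sum}) one margin is at most $\epsilon$, so $D\le\min\{\epsilon,M\epsilon^2\}$. For Theorem \ref{main} use $\epsilon=1-e^{-2B}$. From now on let $M$ be large.

\emph{The classes.} Fix integers $K\ge0$, $r\ge1$ and numbers $0=\theta_0<\dots<\theta_R\le1$. Put
\[
\Lambda=\sum_{i=1}^R\frac1{\theta_i-\theta_{i-1}}.
\]
Take a complete binary tree of depth $K$, and let $U_v$ be uniform on the leaves below the node $v$.
Let $\mathcal Q$ be the set of distributions
\begin{align}
\label{segment}
\Big(1-\frac i{2r}\Big)U_{v_0}+\frac i{2r}U_{v_1},\qquad 0\le i\le2r,
\end{align}
where $v_0,v_1$ are the children of an internal node $v$. The midpoint in (\ref{segment}) is $U_v$, and $|\mathcal Q|\le2r2^K$.
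Distinct members of $\mathcal Q$ have total variation distance at least $1/(2r)$. This is clear if their supports are equal or disjoint. Otherwise, one half of the larger support has mass at least $1/(2r)$ and is missed by the smaller support.

The alphabet is the disjoint union of $\{0,1\}$, the leaves $y$, a tag $y'$ for each leaf, and the cube $\{0,1\}^M$. There are three groups of classes.
\begin{itemize}
\item Ladder classes: $\frac12\delta_y+\frac12((1-\theta_i)\delta_0+\theta_i\delta_1)$, for all leaves $y$ and $0\le i\le R$.
\item Tree classes, present only if $K\ge1$: $\frac14\delta_y+\frac14\delta_{y'}+\frac12Q$, for all leaves $y$ and $Q\in\mathcal Q$.
\item Plain classes: $\frac14\delta_0+\frac14\delta_1+\frac12U^{(j)}$, for all remaining labels $j$. Here $U^{(j)}$ is uniform on the points of the cube whose $j$-th coordinate is $1$.
\end{itemize}
The parameters will be chosen so that at least $M/2$ classes are plain.
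Tree classes with the same $y$ have total variation distance at least $1/(4r)$. Apart from these pairs and the ladder pairs with the same $y$, all total variation distances are at least $1/4$.

\emph{Two bounds on $D$.} The plain classes are dominated by one measure of total mass $3/2$, so one of them has $p_{j,j}\le3/M$.
Hence $D\le3/M$, which gives $E(g)\le2D$. By (\ref{need}), it also follows that $g_\ell(0)+g_\ell(1)\le12/M$ for every label $\ell$.

Let $T$ be the maximum of $g_\ell(y)$ over all labels and leaves, and fix a leaf $y$ attaining it.
All ladder and tree classes with this $y$ have $p_{j,j}\ge\max\{T/4,1/M\}$. Their margins are therefore at least
\[
\Delta=\sqrt{D\max\{T/4,1/M\}}.
\]

For the $i$-th ladder class, with label $j$, put $\sigma_i=(g_j(1)-g_j(0))/2$. By (\ref{sum}),
$(\sigma_i-\sigma_{i-1})(\theta_i-\theta_{i-1})\ge2\Delta$. Such a constraint on slopes also underlies the two-letter case \cite{CK}. Since $|\sigma_i|\le6/M$, summation gives
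\[
\Delta\le\frac6{M\Lambda}.
\]

Let $K\ge1$, and let $\phi(Q)$ be the value of $\Psi$ at the tree class given by $y$ and $Q$.
If $\nu_\ell=(\nu_j+\nu_k)/2$ for three distinct such classes, then
\[
p_{\ell,\ell}=\frac{p_{j,\ell}+p_{k,\ell}}2\le\frac{p_{j,j}+p_{k,k}}2-\Delta.
\]
So $\phi$ has second differences at least $2\Delta$ along (\ref{segment}), and
\[
\phi(U_v)\le\frac{\phi(U_{v_0})+\phi(U_{v_1})}2-r^2\Delta.
\]
Hence the value of $\phi$ at some leaf exceeds its value at the root by at least $Kr^2\Delta$. The oscillation of $\phi$ is at most $T/2$, so $\Delta\le T/(2Kr^2)$.
Squaring the first bound on $\Delta$, and multiplying the two bounds, we obtain
\begin{align}
\label{two}
D\le\frac{36}{M\Lambda^2}\qquad\mbox{and, if }K\ge1,\qquad D\le\frac{12}{M\Lambda Kr^2}.
\end{align}

\emph{Total variation.} Put $\theta_i=2\epsilon i$, so that $\Lambda=R/(2\epsilon)$.
If $M\epsilon<64$, take $K=0$ and $R=\lfloor M/128\rfloor$. Then (\ref{two}) gives $D\le C\epsilon^2/M^3$, which has the required order.
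Otherwise take $R=\lfloor1/(2\epsilon)\rfloor$, $r=\lfloor1/(4\epsilon)\rfloor$ and $K=\lfloor\log_4(M\epsilon/4)\rfloor$.
There are at most $4^K(R+1+2r)\le M/2$ ladder and tree classes, and (\ref{two}) gives $D\le C\epsilon^4/(M\log(2M\epsilon))$.

\emph{Bhattacharyya distance.} Put $\theta_i=4Bi^2$ and $r=\lfloor(32B)^{-1/2}\rfloor$.
For two ladder classes with the same $y$, the letter $1$ contributes at least $2B$ to $\int(\sqrt{f_j}-\sqrt{f_\ell})^2d\lambda$, so $\mathbb B\ge B$. For all other pairs, $\mathbb B\ge\TV^2/2\ge B$.
Moreover, $\Lambda\ge\log(2R+1)/(8B)$.

If $B<1/M$, take $K=0$ and $R=\lfloor\sqrt M/2\rfloor$. This gives $D\le CB^2/(M\log^2M)$.
Otherwise take $R=\lfloor1/(2\sqrt B)\rfloor$ and $K=\lfloor\frac18\log_2M\rfloor$. There are $O(M^{3/4})$ ladder and tree classes, and $D\le CB^2/(M\log M\,\log(2/B))$.
\end{proof}

When $B$ is large, two classes cannot share a component of constant mass, so this construction is not available.
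Below, each class mixes a random walk distribution on an expander with a distribution of random sets.
The walk produces only a small margin relative to the share of the votes it attracts. Among about $B$ mixing weights, one always forces the class to obtain its margin from the random set, where few votes are available.

\begin{prop}
\label{convlarge}
For $B\ge1$,
$\;\cE(M,B)\le C\min\{1,B^3/\log M\}\log(1+e^B/M)$.
\end{prop}

\begin{proof}
Put $\rho=e^{-B}/2$ and $\beta=\log(1/\rho)\asymp B$.
Let $W$ be the distribution of a random set $Z\subset\{1,\dots,M\}$ containing each label independently with probability $\rho$. Let $W_j$ have density $\IND_{j\in Z}/\rho$ with respect to $W$.
Call $e^{-\mathbb B}$ the affinity. Distinct $W_j$ have affinity $\rho$. The numbers $w_j=\int g_j\,dW_j$ satisfy
\begin{align}
\label{budget}
\sum_jw_j\le\frac{1-(1-\rho)^M}\rho\le\frac1\rho.
\end{align}

First take $\nu_j=W_j$ for all $j$, so that $D\le\min_jw_j$.
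If $M\rho\ge2$, then $E(g)\le2/(M\rho)$.
If $M\rho<2$, let $N$ be binomial $(M-1,\rho)$. Then (\ref{budget}) gives $D\le\EXP\{1/(1+N)\}$, and so $1-D\ge\PROB\{N\ge1\}/2\ge M\rho/8$.
In both cases $E(g)\le C\log(1+e^B/M)$.
It remains to treat $\beta^3\le c_0\log M$, where $c_0$ is a small constant that is chosen last.

\emph{The graph.} Let $b=\lceil C_1\beta\rceil$, let $u\ge b$ be a prime in $[C_2/\rho,2C_2/\rho]$, and let $K=\lfloor c_3(\log M)/\beta\rfloor$.
The constants are chosen in this order: $C_1$ large, $C_2$ large, $c_3$ small. The choice of $c_0$ then makes $K/\beta^2$ as large as we wish.

We use the following theorem of Lubotzky, Phillips and Sarnak \cite{LPS}.
For distinct primes $r,r'\equiv1\pmod4$ with $r'>2\sqrt r$, there is a connected $(r+1)$-regular graph with at most $(r')^3$ vertices and girth at least $2\log_rr'$. All its adjacency eigenvalues other than $\pm(r+1)$ have absolute value at most $2\sqrt r$.
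By the prime number theorem for arithmetic progressions, we can choose $r\in[2u^2,4u^2]$ and $r'\in[r^{3K},2r^{3K}]$. The girth then exceeds $4K$.

Orient the graph along an Euler tour. By K\"onig's theorem, the arcs split into $(r+1)/2$ permutations of the vertices. Keep $u^2$ of these permutations, and index them by the points of the plane $\mathbb F_u^2$.
Let $\Pi$ be the doubly stochastic operator that averages over the $u^2$ out-neighbours. Norms refer to the uniform distribution on the vertices.
If $\psi\ge0$ is supported on a fraction $\eta\le1/800$ of the vertices, then comparison with the adjacency matrix gives
\begin{align}
\label{expand}
\|\Pi\psi\|_2\le\frac{(r+1)\sqrt{2\eta}+2\sqrt r}{u^2}\,\|\psi\|_2\le\frac12\|\psi\|_2 .
\end{align}
Here we used that there are at most two trivial eigenvectors, and that their entries are $\pm1$.

For $0\le k\le K$, let $Q_{v,k}$ be the distribution of the endpoint of a random directed walk of length $k$ from $v$.
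For $k\geq1$ and a line $L\subset\mathbb F_u^2$, let $Q_{v,k,L}$ be the same distribution conditioned on the first step being in $L$.
Directed walks do not backtrack, so $Q_{v,k,L}$ is uniform on $u^{2k-1}$ vertices.

Two distinct triples $(v,k,L)$ and $(v',k',L')$ give distributions with affinity at most $1/u$.
For $k\ne k'$ this follows from the sizes of the supports.
For $k=k'$ it suffices to see that all common endpoints are reached from $v$ through the same first step.
If $v=v'$, this holds because two lines share at most one point.
If $v\ne v'$, the two walks to a common endpoint reduce to a non-backtracking path from $v$ to $v'$. This path begins with that first step and has length at most $2K$, and it is unique by the girth bound.

\emph{The classes.} The alphabet consists of the sets $Z$ and of disjoint copies of the graph. Each copy carries the following classes, where $j$ denotes the label of the class in question.
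\begin{itemize}
\item Walk classes: $2^{-a}Q_{v,k,L}+(1-2^{-a})W_j$, for all $v$, all $1\le k\le K$ and all lines $L$ with slope $a\in\{0,\dots,b-1\}$.
\item Point classes: $\rho\delta_v+(1-\rho)W_j$, two for each vertex $v$.
\end{itemize}
One copy has at most $8r^{9K}Kbu$ walk classes, which is at most $M/4$ for small $c_3$.
Take enough copies to make the total number of walk classes lie between $M/8$ and $M/4$.
There are fewer point classes than walk classes, so the remaining labels form a set $I$ with $|I|\ge M/2$. Put $\nu_j=W_j$ for $j\in I$.

The sets contribute at most $\rho$ to the affinity of any two classes, and so do the graphs. Hence all Bhattacharyya distances are at least $B$.
By (\ref{budget}) for the labels in $I$, we have $D\le2/(M\rho)\le1/2$, and so $E(g)\le2D$.
It therefore suffices to prove
\begin{align}
\label{goal}
D\le\frac{C\beta^2}{M\rho K}.
\end{align}
We may assume that $D\ge1/(M\rho K)$.

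\emph{An upper bound on the votes at a vertex.} Let $\ell\notin I$. Summing $p_{j,\ell}\le w_j$ over $j\in I$ and using (\ref{budget}) gives $\int g_\ell\,|Z\cap I|\,dW\le1$. By Chebyshev's inequality,
\[
w_\ell\le\frac4{M\rho^2}+W_\ell\big(|Z\cap I|<M\rho/4\big)\le\frac{12}{M\rho^2}.
\]
Let $T$ be the maximum of $g_\ell(v)$ over all labels and all vertices of all copies.
The two point classes at a maximizing vertex have $p_{j,j}\ge\rho T$. Hence (\ref{need}) and (\ref{sum}) give $\sqrt{D\rho T}\le12/(M\rho^2)$. With our assumption on $D$, this yields
\begin{align}
\label{cap}
MT\le144K\rho^{-4},\qquad T\le144\rho^{-3}DK^2.
\end{align}

\emph{Regular levels.} Fix a copy of the graph. Put $\psi_k(v)=\Psi(Q_{v,k})$, and let $\mu_k$ be the mean of $\psi_k$.
Convexity gives $\psi_k\le\Pi\psi_{k-1}$, and so
\[
T\ge\mu_0\ge\dots\ge\mu_K\ge1/M.
\]
Let $s=\lceil\log_2(4MT)\rceil$. By (\ref{cap}), $s\le C(\beta+\log K)$.
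Call $k\in\{1,\dots,K\}$ regular if $k>s$ and $\mu_{k-s-1}\le2\mu_k$.
Telescoping $\log_2\mu_k$ shows that at most $s(s+2)\le K/10$ levels are not regular.

Let $k$ be regular and put $\tau=1600\mu_k$. For $i\ge k-s-1$, the function $(\psi_i-\tau)_+$ is supported on a fraction at most $1/800$ of the vertices. Also $(\psi_{i+1}-\tau)_+\le\Pi(\psi_i-\tau)_+$. Applying (\ref{expand}) $s$ times gives
\begin{align}
\label{tail}
\|(\psi_{k-1}-\tau)_+\|_2\le2^{-s}T\le\mu_k/4.
\end{align}

Fix a slope $a$ and put $m=2^{-a}$. For each $v$, let $\ell(v)$ be a label attaining $\psi_k(v)$.
Choose $v$ and a line $L$ of slope $a$ uniformly and independently. Let $j$ be the label of the resulting walk class, and put
\[
\xi=\int g_{\ell(v)}\,dQ_{v,k,L},\qquad \xi'=\Psi(Q_{v,k,L})\ge\xi.
\]
The $u$ parallel lines partition the plane, so $\EXP\xi=\mu_k$.
By convexity, $\xi'$ is at most the average of $\psi_{k-1}$ over the out-neighbours of $v$ indexed by $L$, and a random such neighbour is uniformly distributed.
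Hence $\EXP\xi'\le\mu_{k-1}$, and (\ref{tail}) gives $\EXP(\xi'-\tau)_+\le\mu_k/4$. It follows that
\[
\mu_k\le\mu_k/2+\tau\,\PROB\{\xi\ge\mu_k/2\}+\mu_k/4,
\]
that is, $\PROB\{\xi\ge\mu_k/2\}\ge1/6400$.
Moreover, $\PROB\{j=\ell(v)\}\le1/u$. Together with Markov's inequality for $\xi'-\xi$, this shows that, with probability at least $c$,
\[
j\ne\ell(v),\qquad \xi\ge\mu_k/2,\qquad \xi'-\xi\le C(\mu_{k-1}-\mu_k).
\]
We have $m\xi\le p_{j,\ell(v)}\le p_{j,j}\le m\xi'+(1-m)w_j$. So (\ref{need}) implies that, at every regular level and for every slope, a fraction at least $c$ of the walk classes satisfy
\begin{align}
\label{key}
\sqrt{Dm\mu_k/2}\le Cm(\mu_{k-1}-\mu_k)+(1-m)w_j.
\end{align}

\emph{The critical slope.} First use (\ref{key}) with $m=1$. At every regular level it gives $\sqrt{\mu_{k-1}}-\sqrt{\mu_k}\ge c\sqrt D$. Summing over the regular levels above $K/2$, we get
\[
\mu_k\ge cDK^2\qquad\mbox{for }k\le K/2.
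\]
By (\ref{cap}), the sum of $\log(\mu_{k-1}/\mu_k)$ over $1\le k\le K/2$ is then at most $C\beta$.
Hence at least $K/4$ regular levels $k\le K/2$ satisfy $\mu_{k-1}-\mu_k\le C\beta\mu_k/K$.

Fix such a level, and put $\theta=c_4DK^2/\beta^2$ with a small constant $c_4$.
By (\ref{cap}), $1\le\mu_k/\theta\le144\beta^2/(c_4\rho^3)$.
The constants in the preceding estimates do not depend on $C_1$, so we can choose $C_1$ such that this ratio is at most $2^{b-1}$.
Then some slope has $\theta/2<m\mu_k\le\theta$. For this slope, (\ref{key}) gives
\[
w_j\ge\frac{\sqrt{D\theta}}2-\frac{C\beta\theta}K\ge\frac{cDK}\beta,
\]
provided that $c_4$ is small enough.
Thus, in every copy, a fraction at least $c/b$ of the walk classes have $w_j\ge cDK/\beta$. By (\ref{budget}),
\[
\frac M8\cdot\frac cb\cdot\frac{DK}\beta\le\frac1\rho,
\]
which proves (\ref{goal}).
\end{proof}

\section{Classification from training data}
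\label{sec:data}

Suppose now that the distributions are unknown, and that $n$ independent training vectors are available from each class. Let $\hat\nu_j$ be their empirical measures.
The best exponent of the vote can be learned for every choice of the distributions.

\begin{prop}
There are data-based elementary classifiers $\hat g_n$ such that, for all $\nu_1,\dots,\nu_M$, almost surely $E(\hat g_n)\to\sup_gE(g)$.
\end{prop}

\begin{proof}
Enumerate the rational-valued elementary classifiers that are constant on each of finitely many dyadic cubes and on the complement of their union.
For every probability measure $\lambda$, they are dense in $L_1(\lambda)$ among all elementary classifiers.
Let $\hat g_n$ maximize $D$, computed from the $\hat\nu_j$, among the first $n$ of them.
By Hoeffding's inequality and the Borel--Cantelli lemma, the errors in the empirical values of $p_{j,\ell}$ tend to zero almost surely, uniformly over these $n$ candidates.
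Since $D$ is a uniformly continuous function of $(p_{j,\ell})$, we get $D(\hat g_n)\to\sup_gD(g)$.
\end{proof}

A bound for finite $n$ can be obtained from linear classifiers alone.
Let $\mathcal A$ be the class of open and closed halfspaces, and put
\[
\epsilon=\min_{j\ne\ell}\,\sup_{A\in\mathcal A}|\nu_j(A)-\nu_\ell(A)|.
\]
By the Cram\'er--Wold theorem, $\epsilon>0$ whenever the distributions are distinct.
Let $A_{j,k}\in\mathcal A$ maximize $\hat\nu_j(A)-\hat\nu_k(A)$, so that it is an empirically best linear classifier for the classes $j$ and $k$. Set
\[
h_j(\bx)=1+\frac1M\sum_{k\ne j}\big(\IND_{\bx\in A_{j,k}}-\hat\nu_k(A_{j,k})\big),
\]
and let $g$ be the classifier in the proof of Proposition \ref{convert} with $S=2M$.

\begin{prop}
For all distributions and all $n$ and $t$,
\[
\PROB\{\tilde g(\bV_1,\dots,\bV_t)\ne Y\}\le(M-1)e^{-t\epsilon^2/(128M^3)}+8M(n+1)^{d+1}e^{-n\epsilon^2/(512M^2)}.
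\]
\end{prop}

\begin{proof}
Put $\hat\epsilon_{j,k}=\max_{A\in\mathcal A}(\hat\nu_j(A)-\hat\nu_k(A))$ and $\eta=\max_j\sup_{A\in\mathcal A}|\hat\nu_j(A)-\nu_j(A)|$. Then
\[
M\int(h_\ell-1)\,d\hat\nu_j\le\sum_{k\ne\ell}\hat\epsilon_{j,k},
\]
with equality for $\ell=j$. Hence $M\int(h_j-h_\ell)\,d\hat\nu_j\ge\hat\epsilon_{j,\ell}\ge\epsilon-2\eta$ for $\ell\ne j$.
Replacing $\hat\nu_j$ by $\nu_j$ gives $M(q_{j,j}-q_{j,\ell})\ge\epsilon-2M\eta$.
On the event $\eta\le\epsilon/(4M)$, Proposition \ref{convert} and $0\le h_j\le2$ yield $E(g)\ge\epsilon^2/(128M^3)$, and (\ref{agw}) applies.
The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} gives $\PROB\{\eta>x\}\le8M(n+1)^{d+1}e^{-nx^2/32}$, which bounds the probability of the complementary event.
\end{proof}

\end{document}
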